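# How fast must the covariances of a Gaussian process decay for its Wold coefficients to be summable?

Claude

*Autonomous unpublished manuscript*

For purely nondeterministic stationary Gaussian processes, we determine the monotone bounds $|r(j)|\le\rho(j)$ on the covariances that force the Wold coefficients to be absolutely summable. The spectral density is allowed to vanish. The necessary and sufficient condition is $\sum_j\sqrt{\rho(j)}<\infty$. We give the corresponding test for every power weight, find the exponent with which long range forecasts die out, and show that monotonicity cannot be dropped.

## 1 The problem

Let $\{Y_n\}_{-\infty}^{\infty}$ be a zero mean, stationary, purely nondeterministic Gaussian process with covariances $r(j)$ and spectral density $f$. Write its Wold representation as
$$Y_n=\sum_{j=0}^\infty a_j^*Z_{n-j},$$
where the innovations $Z_n$ are i.i.d. standard normal. We ask which decay of the covariances, with no further assumption, guarantees
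$$\sum_{j=0}^\infty|a_j^*|<\infty,\tag{1}$$
or more generally, for a given $s\ge0$,
$$\sum_{j=0}^\infty(1+j)^s|a_j^*|<\infty.\tag{2}$$

Condition (1) is one of the assumptions under which Schäfer [13] proved strong consistency of a data driven predictor. Conditions of type (2) are standard in the limit theory of linear processes (cf. Phillips and Solo [12]). Györfi and Sancetta [8] proposed replacing Schäfer's assumptions by conditions on the covariances alone, such as
$$|r(j)|\le c(1+j)^{-\beta},\qquad j\ge0.\tag{3}$$
In their Remark 4 they observed that $\beta>1$ gives (1) when all $a_j^*$ are positive, and that summable covariances do not suffice in general.

If $f$ is continuous and has no zeros, then by the Wiener–Lévy theorem (2) is equivalent to $\sum_j(1+j)^s|r(j)|<\infty$ (cf. Baxter [1], Bingham [2]). So the problem is about zeros, which may be infinitely many and of infinite order.

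The closest results that allow zeros concern the outer function $A(z)=\sum_ja_j^*z^j$, whose modulus is $\sqrt f$. Carleson's formula [5] yields $\sum_jj(a_j^*)^2<\infty$ for $\beta>2$, but this does not imply (1). Havin and Shamoyan [9] proved that an outer function is half as smooth as its modulus (cf. Shirokov [14], and Vasin, Kislyakov, Medvedev [17]). However, $\sqrt f$ is only Lipschitz at a double zero of $f$, and the resulting Hölder exponent $1/2$ just misses Bernstein's condition for (1). One can reach (1) for large $\beta$ by applying these results to $A^2$ and using the Sobolev regularity of square roots (cf. Ghisi and Gobbino [6]). We know of no earlier determination of the threshold, for any $s$.

Let $\rho$ be a positive nonincreasing sequence, and let $\mathscr C(\rho)$ be the class of the processes above with $|r(j)|\le\rho(j)$ for all $j\ge0$. Our main result, Propositions 1 and 2, is that **(1) holds throughout $\mathscr C(\rho)$ if and only if $\sum_j\sqrt{\rho(j)}<\infty$.** More generally, (2) holds throughout $\mathscr C(\rho)$ if and only if
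$$\begin{cases}\displaystyle\sum_{j\ge1}j^{2s}\sqrt{\rho(j)}<\infty&\text{for } s\notin\{\frac14,\frac34,\frac54,\dots\},\\[3mm]\displaystyle\sum_{n\ge1}\frac1n\Big(\sum_{j\ge n}j^{4s+1}\rho(j)\Big)^{1/2}<\infty&\text{for } s\in\{\frac14,\frac34,\frac54,\dots\}.\end{cases}\tag{4}$$
In particular, (3) implies (2) exactly when $\beta>2+4s$, whereas without zeros the condition is $\beta>1+s$.

Section 2 fixes the notation. Section 3 proves the necessity of (4). Section 4 proves its sufficiency and bounds the variance of long range forecasts. Section 5 shows that $\sum_j\sqrt{|r(j)|}<\infty$ does not imply (1).

## 2 Wold coefficients and outer functions

On the unit circle we write $z=e^{\mathrm ix}$, and $|x-y|$ denotes arc distance. Integrals without limits and $L_p$ norms refer to $dx/2\pi$, and $f(x)=\sum_jr(j)e^{\mathrm ijx}$. The positive constants $c,C$ may change from line to line.

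For $f\ge0$ with $f,\ln f\in L_1$, put
$$A_f(z)=\exp\Big(\frac12\int\frac{e^{\mathrm iy}+z}{e^{\mathrm iy}-z}\ln f(y)\Big)=\sum_{j\ge0}a_j(f)z^j,\qquad|z|<1.$$
We use the following classical facts (cf. [2]).

- The even functions $f$ of this kind are exactly the spectral densities of our processes. For them $a_j^*=a_j(f)$, and $A_f>0$ on $(0,1)$.
- On the circle $|A_f|^2=f$. In the disc, $\ln|A_f|^2$ is the Poisson integral of $\ln f$. Each $a_j(f)$ depends continuously on $\ln f\in L_1$.
- The polynomial multiples of $A_f$ are dense in the Hardy space $H^2$ (Beurling).
- If $f$ is a trigonometric polynomial, then $A_f$ is a polynomial (Fejér–Riesz).

Introduce the notations
$$\Big\|\sum_jb_jz^j\Big\|_{(s)}=\sum_j(1+j)^s|b_j|,\qquad T_n(f)=\sum_{j\ge n}|a_j(f)|^2.$$
For a spectral density, $T_n(f)=\mathbf{Var}(\mathbf E\{Y_n\mid Y_{-\infty}^0\})$. By the Cauchy–Schwarz inequality, (2) follows from
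$$\sum_k2^{k(s+1/2)}\,T_{2^{k+1}}(f)^{1/2}<\infty.\tag{5}$$

To treat both cases of (4) together, put
$$\gamma=2s+\tfrac12,\qquad q=\lfloor\gamma\rfloor,\qquad\rho_i=\rho(2^i),\qquad\lambda_i=2^{i(2s+1)}\rho_i^{1/2},$$
$$\Sigma_k=2^{k(\gamma-q)}\Big(\sum_{i\ge k}2^{i(2q+1)}\rho_i\Big)^{1/2}.$$
Then
$$\lambda_k\le\Sigma_k\le\sum_{i\ge k}2^{-(i-k)(\gamma-q)}\lambda_i.\tag{6}$$
The second case of (4) is the case $\gamma=q$. By monotonicity and (6), in both cases (4) is equivalent to $\sum_k\Sigma_k<\infty$.

## 3 Slowly decaying covariances

We begin with the negative result. It uses the inner functions
$$S_\mu(z)=\exp\Big(-\mu\frac{1+z}{1-z}\Big),\qquad\mu>0,$$
whose coefficients are known to decay slowly (cf. Newman and Shapiro [11]). Multiplication by $S_\mu$ preserves the covariances, but the product is not outer. Lemma 1 measures the effect of this multiplication, and Lemma 2 reproduces it with outer functions. In this section, fix an integer $N>6\gamma+6$.

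**Lemma 1.** *There is a constant $C=C(\mu,s)$ such that for every polynomial $A$ and every $I$,*
$$\Big|\sum_{k=1}^I2^{k\gamma}A(1-2^{-k})\Big|\le C\|S_\mu A\|_{(s)}.$$

*Proof.* For $h=2^{-k}$ and $t=1-h$, let
$$\phi_k(x)=\frac{1-t^2}{|1-tz|^2}\Big(\frac{1-t^2}{1-tz}\Big)^N.$$
Poisson's formula gives $\int A\phi_k=A(t)$. For $|x|\le\pi$ we have $|\phi_k^{(i)}(x)|\le C_ih^{N+1}(h+|x|)^{-N-2-i}$. Therefore $V=\sum_{k=1}^I2^{k\gamma}\phi_k$ satisfies
$$|V^{(i)}(x)|\le C_i|x|^{-\gamma-1-i},\qquad i\ge0,$$
uniformly in $I$. Write $S_\mu A=\sum_jb_jz^j$. On the circle $S_\mu=e^{-\mathrm i\mu\cot(x/2)}$, so the sum in the lemma equals
$$\int AV=\sum_jb_j\int Ve^{\mathrm i\Phi_j},\qquad\Phi_j(x)=jx+\mu\cot(x/2).$$
It remains to show that $|\int Ve^{\mathrm i\Phi_j}|\le C(1+j)^s$.

By a smooth partition of unity, split $V$ into pieces supported on $\xi\le|x|\le4\xi$, where $\xi=2^{-l}$ and $l\ge1$, and one piece supported on $|x|\ge1$. The last piece contributes $O(1)$. On the piece belonging to $\xi$,
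$$\Phi_j'(x)=j-\frac{\mu}{2\sin^2(x/2)},\qquad|\Phi_j''|\ge c\xi^{-3},\qquad|\Phi_j^{(i)}|\le C_i\xi^{-1-i}\quad(i\ge2).$$
Unless $1/C\le j\xi^2\le C$, we have $|\Phi_j'|\ge c\xi^{-2}$ there. Each integration by parts then gains a factor $\xi$, so the piece contributes $O(\xi^{N-\gamma})$. These contributions sum to $O(1)$. For each of the boundedly many remaining pieces, van der Corput's second derivative estimate (Stein [16, Ch. VIII]) gives the bound
$$C\xi^{3/2}\xi^{-\gamma-1}=C\xi^{-2s}\le Cj^s.\qquad\square$$

Put $u(x)=|1-z|^2$. Let $\mathscr P$ be the set of nonzero, even, nonnegative trigonometric polynomials that are divisible by $u^N$. For even continuous $g$, put
$$\|g\|_\rho=\|g\|_\infty+\sup_{j\ge0}|\hat g(j)|/\rho(j).$$

**Lemma 2.** *Assume that (4) fails. For $f\in\mathscr P$ and $\mu>0$ there is a sequence $f_m\in\mathscr P$ such that*
$$\|f_m-f\|_\rho\to0,\qquad\|\ln f_m-\ln f\|_1\to2\mu,$$
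*and $A_{f_m}\to S_\mu A_f$ coefficientwise.*

*Proof.* Since $\sum_k\Sigma_k=\infty$, we have $\rho(m)\ge m^{-2\gamma-2}$ for infinitely many $m$. Let $m\to\infty$ through these values. Put
$$\tau=m^{-1/3},\qquad F(z)=S_\mu((1-\tau)z),$$
and let $P$ be the Taylor polynomial of $F$ of degree $m-\deg f\ge m/2$. The coefficients of $S_\mu$ have modulus at most 1, so on the closed disc
$$|F-P|\le\tau^{-1}e^{-1/(2\tau^2)},\qquad e^{-2\mu/\tau}\le|F|\le1.$$
Thus $P/F\to1$ uniformly, faster than any power of $\tau$. In particular, $P$ eventually has no zeros in the closed disc.

Put $f_m=f|P|^2\in\mathscr P$. Then $A_{f_m}=A_fP\to A_fS_\mu$ coefficientwise. The assertion about the logarithms follows from $\|\ln|F|^2\|_1=-2\ln F(0)=2\mu$.

On the circle $|F|^2=\psi_\tau(\tau/u)$, where
$$\psi_\tau(\xi)=\exp\Big(-2\mu\frac{(2-\tau)\xi}{1-\tau+\tau\xi}\Big).$$
The first $N$ derivatives of $\psi_\tau$ are bounded on $[0,\infty)$, uniformly in $\tau\le1/2$. Since $f/u^N$ is bounded, Taylor's formula gives, uniformly in $x$,
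$$f_m-f=\sum_{i=1}^{N-1}\frac{\psi_\tau^{(i)}(0)}{i!}\,\tau^i\frac f{u^i}+O(\tau^N).$$
Each $f/u^i$ is a trigonometric polynomial of degree at most $\deg f$. Hence $\|f_m-f\|_\infty=O(\tau)$, and the $j$th Fourier coefficient of $f_m-f$ is

- $O(\tau)$ for $j\le\deg f$,
- $O(m^{-N/3})=o(\rho(m))$ for $\deg f<j\le m$,
- zero for $j>m$.

As $\rho$ is positive and nonincreasing, $\|f_m-f\|_\rho\to0$. $\square$

**Proposition 1.** *If (4) fails, then some process in $\mathscr C(\rho)$ violates (2).*

*Proof.* We may assume that $\rho(j)\to0$, since otherwise $\rho(j)$ can be replaced by $(\inf\rho)/(1+j)$.

First we construct perturbations that are large near $x=0$. For $m\ge2$ let
$$D_m(x)=\Big(\frac{\sin(mx/2)}{m\sin(x/2)}\Big)^{2q+2},\qquad\Psi_m=u^q(1-D_m)^N.$$
Then $\Psi_m\in\mathscr P$, $\Psi_m\le4^q$, and $\deg\Psi_m\le2^{i_0}m$ for a fixed integer $i_0$. For $|x|\le\pi$ we have
$$D_m(x)\le\min\{1,\pi/(m|x|)\}^{2q+2},\qquad1-D_m(x)\ge c\min\{1,m|x|\}^2.$$
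Therefore
$$\|\Psi_m-u^q\|_1\le Cm^{-2q-1},\qquad\Psi_m(x)\ge c|x|^{2q}\min\{1,m|x|\}^{2N}.\tag{7}$$

For $i\ge1$ put $w_i=2^{i(2q+1)}(\rho_{i+i_0}-\rho_{i+i_0+1})$. Exchanging the order of summation shows that $\sum_{i\ge k}2^{i(2q+1)}\rho_{i+i_0}\le2\sum_{i\ge k}w_i$. So $\sum_k\Sigma_k=\infty$ implies
$$\sum_{k\ge1}2^{k(\gamma-q)}\Big(\sum_{i\ge k}w_i\Big)^{1/2}=\infty.\tag{8}$$
If $\sum_iw_i=\infty$, divide the indices into consecutive finite blocks with sums at least 1, and decrease the $w_i$ so that the $k$th block has sum $k^{-2}$. This preserves (8). Thus we may assume that $\sum_iw_i<\infty$.

Let $g_I=\sum_{i=1}^Iw_i\Psi_{2^i}$. These functions are uniformly bounded. For $j>q$, (7) gives
$$|\hat g_I(j)|\le C\sum_{i:\,2^{i+i_0}\ge j}(\rho_{i+i_0}-\rho_{i+i_0+1})\le C\rho(j).$$
Hence $\sup_I\|g_I\|_\rho<\infty$. Also by (7), for $1\le k\le I$,
$$g_I(x)\ge c\,4^{-qk}\Big(\sum_{i=k}^Iw_i\Big)\min\{1,2^k|x|\}^{2N+2q}.$$
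The Poisson kernel at $1-2^{-k}$ is at most $2^{k+1}$, so the Poisson integral of $\ln\min\{1,2^k|x|\}$ at that point is at least $-C$. Consequently, for $f\in\mathscr P$ and $\eta>0$,
$$A_{f+\eta g_I}(1-2^{-k})\ge c\sqrt\eta\,2^{-qk}\Big(\sum_{i=k}^Iw_i\Big)^{1/2}.$$
Lemma 1 and (8) imply that, for fixed $\eta,\mu>0$,
$$\|S_\mu A_{f+\eta g_I}\|_{(s)}\to\infty\qquad(I\to\infty).\tag{9}$$

Now consider the even continuous functions $f\ge0$ with $\|f\|_\rho<\infty$ and $\ln f\in L_1$. They form a complete metric space under the distance $\|f-g\|_\rho+\|\ln f-\ln g\|_1$. Let $X$ be the closure of $\mathscr P$ in this space. The sets
$$U_B=\{f\in X:\|A_f\|_{(s)}>B\}$$
are open in $X$, because each $a_j$ is continuous.

They are also dense. Let $f\in\mathscr P$. Since $0\le\ln(f+\eta g_I)-\ln f\le\ln(1+C\eta/f)$, the distance from $f$ to $f+\eta g_I\in\mathscr P$ tends to 0 with $\eta$, uniformly in $I$. Fix small $\eta$ and $\mu$, and choose $I$ such that the norm in (9) exceeds $B$. By Lemma 2 and Fatou's lemma, $U_B$ has a point within distance $3\mu$ of $f+\eta g_I$.

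Baire's theorem yields $f\in X$ with $\|A_f\|_{(s)}=\infty$. A small multiple of $f$ is the required spectral density. $\square$

## 4 Fast decaying covariances

Fix a process in $\mathscr C(\rho)$. In Lemmas 3–5, $q\ge0$ may be any integer with $\sum_jj^{2q}\rho(j)<\infty$. The constants may depend on $q$, $\rho$ and the process, but not on $n$. Put
$$\omega(t)=\sum_{j\ge1}\rho(j)\min\{(jt)^{2q},(jt)^{2q+2}\}.$$
Then $\omega(t)/t^{2q}$ is nondecreasing and $\omega(t)/t^{2q+2}$ is nonincreasing. For a given $n$, let
$$\varepsilon=\omega(1/n),\qquad H(y)=\max_{0\le k\le2q}n^{-k}|f^{(k)}(y)|,\qquad G=\{y:H(y)\le10\varepsilon\}.$$

We shall raise $f$ near $G$, estimate the Wold coefficients of the raised density, and then undo the change. Separating the points where a nonnegative function is flat from those where some derivative is large is a familiar step in the study of sums of squares (cf. Bony [3]).

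Expanding $\cos j\tau$ in the Fourier series of $f$, we get
$$\Big|f(y+\tau)+f(y-\tau)-2\sum_{i=0}^q\frac{f^{(2i)}(y)}{(2i)!}\tau^{2i}\Big|\le C\omega(|\tau|).$$
Since $f(y-\tau)\ge0$, this implies
$$f(y+\tau)\le C(1+n|\tau|)^{2q}H(y)+C\omega(|\tau|).\tag{10}$$

**Lemma 3.** *There is a constant $b\in(0,1/2]$ with the following property. If $y\notin G$, then for some $k\le2q$ we have $|f^{(k)}|\ge n^k\varepsilon$ throughout $[y-b/n,y+b/n]$.*

*Proof.* Let $p(x)=\sum_{|j|\le n}r(j)e^{\mathrm ijx}$. By the definition of $\varepsilon$,
$$\|f^{(k)}-p^{(k)}\|_\infty\le2n^k\varepsilon\quad(k\le2q),\qquad\|p^{(2q+2)}\|_\infty\le2n^{2q+2}\varepsilon.$$
By (10), $|p|\le CH(y)$ on $[y-1/n,y+1/n]$. The Landau–Kolmogorov inequality on this interval gives $|p^{(k)}|\le Cn^kH(y)$ there for $k\le2q+1$. Let $k$ attain the maximum in $H(y)$. Then for $|x-y|\le b/n$,
$$n^{-k}|f^{(k)}(x)|\ge H(y)-4\varepsilon-CbH(y)\ge\varepsilon,$$
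provided that $Cb\le1/2$. $\square$

Let $d(x)$ be the distance from $x$ to $G$. Choose a smooth function $0\le\chi\le1$ with $|\chi^{(k)}|\le C_kn^k$, such that $\chi=1$ where $d\le1/n$ and $\chi=0$ where $d\ge2/n$. If $G$ is empty, take $\chi=0$. The raised density is
$$g=f+\varepsilon\chi.$$

**Lemma 4.** *We have $T_n(g)\le C\varepsilon$.*

*Proof.* First we show that, for $0<h\le b/n$,
$$|A_g(z)|^2\ge c\,\varepsilon(nh)^{2q}\qquad\text{on }|z|=1-h.\tag{11}$$
Consider $U=\ln^+\big(\varepsilon(nh)^{2q}/g\big)$ on an arc $J=[y-h,y+h]$. If $y\in G$, or if Lemma 3 holds at $y$ with $k=0$, then $g\ge\varepsilon$ and $U=0$ on $J$.

Otherwise $|f^{(k)}|\ge n^k\varepsilon$ on $J$ for some $1\le k\le2q$. We use the sublevel set estimate (cf. Carbery, Christ, Wright [4]): if $|f^{(k)}|\ge\Lambda$ on an interval, then the part of it where $|f|\le\delta$ has length at most $C_k(\delta/\Lambda)^{1/k}$. Where $U>\xi\ge0$, we have $f\le\varepsilon(nh)^ke^{-\xi}$. So this part of $J$ has length at most $Che^{-\xi/k}$.

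Integrating over $\xi$, we see that the mean of $U$ over every arc of length $2h$ is at most $C$. The Poisson kernel at radius $1-h$ is at most $Ch/(h^2+x^2)$. Hence the Poisson integral of $U$ at this radius is at most $C$, and (11) follows.

By duality and Beurling's theorem,
$$T_n(g)^{1/2}=\sup_Q\Big|\int z^nQA_g\overline{A_g}\Big|=\sup_Q\Big|\sum_{j\ge n}Q_{j-n}\,\hat g(-j)\Big|,$$
where $Q=\sum_jQ_jz^j$ runs over the polynomials with $\|QA_g\|_2\le1$. Split the sum into the blocks $B_i=[2^in,2^{i+1}n)$, $i\ge0$. Applying (11) with $h=b2^{-i}/n$, we get
$$\sum_{j\in B_i}|Q_{j-n}|^2\le C\int|Q((1-h)z)|^2\le C4^{qi}/\varepsilon.$$
The bound on $\chi^{(q+1)}$ gives
$$\Big(\sum_{j\in B_i}|\hat g(-j)|^2\Big)^{1/2}\le\sum_{j\in B_i}\rho(j)+C\varepsilon2^{-i(q+1)}.$$
By the Cauchy–Schwarz inequality on each block,
$$T_n(g)^{1/2}\le C\varepsilon^{-1/2}\Big(\sum_{j\ge n}(j/n)^q\rho(j)+\varepsilon\Big)\le C\varepsilon^{1/2}.\qquad\square$$

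**Lemma 5.** *With $t$ running over the numbers $2^{-l}$, $l\ge-2$, that are at least $4/n$,*
$$T_{2n}(f)\le C\omega(1/n)+C\sum_t\frac{\omega(t)}{nt}\min\Big\{1,\frac1{nt^2}\Big\}^{2q+1}.\tag{12}$$
*If $q=0$ and $\Omega_t(x)=\sup_{|\tau|\le t}|f(x)-2f(x+\tau)+f(x+2\tau)|$, then also*
$$T_{2n}(f)\le C\omega(1/n)+C\sum_t\frac{\|\Omega_t\|_2}{\sqrt{nt}}\min\Big\{1,\frac1{nt^2}\Big\}^{3/2}.\tag{13}$$

*Proof.* By Lemma 4 we may assume that $G$ is not empty. Write $A_f=A_gS$, where
$$S(z)=\exp\Big(-\int\frac{e^{\mathrm iy}+z}{e^{\mathrm iy}-z}\,v(y)\Big),\qquad v=\frac12\ln\frac gf\ge0.$$
Then $|S|\le1$, and $v=0$ where $d\ge2/n$. Since $\ln f\in L_1$,
$$\int v\le\frac12\int\ln\big(1+\omega(1)/f\big)=C<\infty.\tag{14}$$

We first approximate $S$ by a polynomial. For $d(x)\ge4/n$, introduce the Marcinkiewicz type integral (cf. Stein [15, Ch. I])
$$M(x)=\int\frac{v(y)}{|x-y|^2},\qquad\text{and put}\quad L(x)=M(x)+\frac1{d(x)}.$$
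On the support of $v$ we have $|x-y|\ge d(x)/2$. For $|\xi-x|\le d(x)/4$, we may therefore write $S(e^{\mathrm i\xi})=e^{-\mathrm i\theta(\xi)}$, where
$$\theta(\xi)=\int v(y)\cot\frac{\xi-y}2,\qquad|\theta^{(k)}(\xi)|\le C_kM(x)d(x)^{1-k}\le C_kL(x)^k\quad(k\ge1).$$
So the $k$th derivative of $S(e^{\mathrm i\xi})$ is at most $C_kL(x)^k$ on this arc. It follows that $\tau\mapsto S(e^{\mathrm i(x+\tau)})$ differs from its Taylor polynomial of degree $q$ at $\tau=0$ by at most $C(L(x)|\tau|)^{q+1}$. This bound also holds for $|\tau|>d(x)/4$, because there $L(x)|\tau|>1/4$ and $|S|\le1$.

Let $\phi$ be a Schwartz function whose Fourier transform equals 1 near 0 and vanishes outside $[-1,1]$. Then
$$\sigma(e^{\mathrm ix})=\int_{-\infty}^\infty S(e^{\mathrm i(x+\tau)})\,n\phi(n\tau)\,d\tau$$
is a polynomial in $z$ of degree at most $n$, and $|\sigma|\le C$. The integral of $\phi$ is 1 and its higher moments vanish. So, with $m=\min\{1,M/n\}$,
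$$|S-\sigma|^2\le C(nd)^{-2q-2}+Cm^{2q+2}\qquad\text{where }d\ge4/n.\tag{15}$$

Let $\Pi$ be the Taylor polynomial of $A_g$ of degree $n-1$. Then $\deg\Pi\sigma<2n$, and
$$A_f-\Pi\sigma=A_g(S-\sigma)+(A_g-\Pi)\sigma.$$
Lemma 4 gives $T_{2n}(f)\le C\varepsilon+2\int g|S-\sigma|^2$. Applying (10) at the nearest point of $G$, we find that $g\le C\varepsilon(1+nd)^{2q+2}$. Hence the set $\{d<4/n\}$ and the first term of (15) contribute at most $C\varepsilon$. Thus
$$T_{2n}(f)\le C\varepsilon+C\sum_t\int_{E_t}f\,m^{2q+2},\qquad E_t=\{d\ge4/n,\ t/2<d\le t\}.\tag{16}$$

By (14), $M\le C/t^2$ on $E_t$. By (14) and Fubini's theorem, $\int_{E_t}M\le C/t$. Therefore, for each integer $k\ge1$,
$$\int_{E_t}m^k\le\frac{C_k}{nt}\min\Big\{1,\frac1{nt^2}\Big\}^{k-1}.\tag{17}$$
On $E_t$, (10) gives $f\le C(nt)^{2q}\varepsilon+C\omega(t)\le C\omega(t)$, and (12) follows.

If $q=0$, then $f\le10\varepsilon$ on $G$. Since $f\ge0$, this gives $f\le20\varepsilon+\Omega_t$ on $E_t$. The sets $E_t$ are disjoint, so the term $20\varepsilon$ adds at most $C\varepsilon$ to (16). The Cauchy–Schwarz inequality and (17) with $k=4$ give (13). $\square$

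**Proposition 2.** *If (4) holds, then every process in $\mathscr C(\rho)$ satisfies (2).*

*Proof.* Take $q=\lfloor\gamma\rfloor$. Since $\Sigma_0<\infty$, we have $\sum_jj^{2q}\rho(j)<\infty$. Put $\mu_l=2^{l\gamma}\omega(2^{-l})^{1/2}$. For $l\ge0$, splitting the sum in $\omega$ at $j=2^l$ gives
$$\mu_l\le C\Sigma_l+C\sum_{0\le i<l}2^{-(l-i)(q+1-\gamma)}\lambda_i.\tag{18}$$
As $\gamma<q+1$, (6) and (18) show that $\sum_l\mu_l<\infty$.

Suppose first that $s>0$. For $n=2^k$ and $t=2^{-l}$,
$$n^{2s+1}\omega(1/n)\le\mu_k^2,\qquad n^{2s+1}\frac{\omega(t)}{nt}=(nt^2)^{2s}\mu_l^2.$$
Since $0<2s<2q+1$, (12) gives, for some $\kappa>0$,
$$2^{k(s+1/2)}T_{2^{k+1}}(f)^{1/2}\le C\mu_k+C\sum_{l\ge-2}2^{-\kappa|k-2l|}\mu_l.\tag{19}$$
Summation over $k$ proves (5).

Now let $s=0$, so that $q=0$. Put $\nu_l^2=2^{3l/2}\|\Omega_{2^{-l}}\|_2$. Then $n\|\Omega_t\|_2/\sqrt{nt}=(nt^2)^{1/2}\nu_l^2$. Hence (13) gives (19) with $\nu_l$ in place of $\mu_l$ inside the sum. It remains to show that $\sum_l\nu_l<\infty$.

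Let $f_i$ be the part of $f$ with frequencies $2^i\le|j|<2^{i+1}$, so that $\|f_i\|_2\le C2^{-3i/2}\lambda_i^2$. We bound its contribution to $\Omega_t(x)$ in two ways. On the one hand, it is at most $Ct\int_{-2t}^{2t}|f_i''(x+\tau)|\,d\tau$, whose $L_2$ norm is at most $C(2^it)^2\|f_i\|_2$. On the other hand, it is at most $4\sup_{|\tau|\le2t}|f_i(x+\tau)|$. Because
$$\sup_{|\tau|\le2t}|f_i(x+\tau)|^2\le|f_i(x)|^2+2\int_{-2t}^{2t}|f_if_i'|(x+\tau)\,d\tau,$$
the second bound has $L_2$ norm at most $C(1+2^it)^{1/2}\|f_i\|_2$. Using the first bound for $i\le l$ and the second for $i>l$, we obtain
$$\nu_l^2\le C\sum_{i\ge0}2^{-|i-l|/2}\lambda_i^2.\tag{20}$$
Thus $\sum_l\nu_l\le C\sum_i\lambda_i<\infty$. $\square$

The same estimates show that, in the worst case, the variance of the forecast $n$ steps ahead is of about the size of the covariance bound at lag $\sqrt n$.

**Proposition 3.** *If (3) holds with $\beta\ge2$, then*
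$$\mathbf{Var}\big(\mathbf E\{Y_n\mid Y_{-\infty}^0\}\big)=O(n^{-\beta/2}),$$
*with an additional factor $\ln n$ if $\beta$ is an odd integer. For every $\beta\ge2$ there is a process satisfying (3) for which this variance is not $O(n^{-\beta/2}(\ln n)^{-3})$.*

*Proof.* Let $\rho(j)=c(1+j)^{-\beta}$ and $s=(\beta-2)/4$. Then the $\lambda_i$ are bounded. If $\beta$ is not an odd integer, then $\gamma=(\beta-1)/2$ is not an integer. By (6) and (18) the $\mu_l$ are bounded, and for $s=0$ so are the $\nu_l$, by (20). Thus (19), or its version with $\nu_l$, gives $T_n(f)=O(n^{-2s-1})=O(n^{-\beta/2})$.

If $\beta$ is an odd integer, apply (12) with $q=(\beta-3)/2$ and $\omega(t)\le Ct^{\beta-1}\ln(e+1/t)$.

Finally, (4) fails for this $\rho$ and $s$. The process of Proposition 1 violates (5), which implies the last assertion. $\square$

*Remark 1.* The two cases of (4) really differ. If $\rho(j)=j^{-2-4s}(\ln j)^{-\delta}$ for large $j$, then the condition is $\delta>3$ for $s=\frac14,\frac34,\frac54,\dots$, and $\delta>2$ for every other $s$.

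*Remark 2.* By Proposition 2, the covariances decay faster than every power if and only if the Wold coefficients do. The proof does not use that $f$ is even. So it gives a Fejér–Riesz theorem for smooth functions: if $f\ge0$ is $C^\infty$ and $\ln f\in L_1$, then $A_f$ is $C^\infty$ on the closed disc.

## 5 Sparse covariances

In view of (4), one might expect $\sum_j\sqrt{|r(j)|}<\infty$ to imply (1). This is false, and no smaller power helps. Gurarii [7] showed that dividing an absolutely convergent power series by an inner factor can destroy absolute convergence. We obtain this effect for a series whose coefficients are summable to every power.

For a continuous function $F$ on a torus, let $\|F\|_W$ be the sum of the moduli of its Fourier coefficients. This norm is submultiplicative, and it does not increase when some of the variables are fixed. We use the classical bound
$$\|e^{\mathrm i\lambda\cos x}\|_W\ge c\sqrt\lambda,\qquad\lambda\ge1,\tag{21}$$
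in the way it is used to show that $|F|$ need not inherit absolute convergence from $F$ (cf. Kahane [10]). Put
$$K(y_1,\dots,y_6)=\sum_{i=1}^6(2-2\cos y_i),\qquad K_L(x)=K(Lx,L^2x,\dots,L^6x).$$

**Lemma 6.** *Let $p$ be a real polynomial with $p(0)=1$ and $p(1)=0$, and let $0<\varepsilon\le1/24$. For integers $L\ge2$ and $M>L^6$, put $p_{L,M}=p+\varepsilon z^MK_L$. This is a polynomial of the same kind, and*
$$\sup_{L,M}\big\|A_{|p_{L,M}|^2}\big\|_{(0)}=\infty.$$

*Proof.* The first assertion is clear. Suppose that the supremum is $B<\infty$. Fix $L$ so large that the set $\mathcal Z=\{x:|p|=\varepsilon K_L\}$ is finite, and put $F_L=\max\{|p|^2,\varepsilon^2K_L^2\}$. On each arc of the complement of $\mathcal Z$,
$$\ln|p_{L,M}|^2-\ln F_L=\ln|1+z^{\pm M}\theta(x)|^2,$$
where $\theta$ is continuous, independent of $M$, and $|\theta|<1$.

These functions are at most $\ln4$. Their integrals are bounded below, since $p_{L,M}(0)=1$. So they are bounded in $L_1$, and along a subsequence $M\to\infty$ they converge weakly to a measure. By the power series of the logarithm and the Riemann–Lebesgue lemma, this measure is supported on $\mathcal Z$. By the upper bound it is nonpositive. Hence $A_{|p_{L,M}|^2}$ converges coefficientwise to $\Theta A_{F_L}$, with $\Theta$ inner. By Fatou's lemma,
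$$\|F_L\|_W\le\|\Theta A_{F_L}\|_{(0)}^2\le B^2.$$

Let $F(x,y)=\max\{|p(e^{\mathrm ix})|^2,\varepsilon^2K(y)^2\}$. Uniform approximation of $F$ by trigonometric polynomials shows that
$$\hat F_L(k_0+k_1L+\dots+k_6L^6)\to\hat F(k_0,\dots,k_6)\qquad(L\to\infty).$$
For any finite set of vectors $k$, the frequencies on the left are eventually distinct. Thus $\|F\|_W\le B^2$.

Now fix $x$ and $y_6=\pi$. Then $K$ becomes a function $\tilde K$ of five variables with values in $[4,24]$. On the circle, $|p|$ takes every value in $[0,1]$, so
$$\|\max\{\xi,\tilde K^2\}\|_W\le B^2/\varepsilon^2\qquad\text{for }16\le\xi\le576.$$
Taylor's formula for $\varphi(\xi)=e^{\mathrm i\lambda\sqrt\xi}$ reads
$$e^{\mathrm i\lambda\tilde K}=\varphi(16)+\varphi'(16)(\tilde K^2-16)+\int_{16}^{576}\big(\max\{\xi,\tilde K^2\}-\xi\big)\varphi''(\xi)\,d\xi.$$
It gives $\|e^{\mathrm i\lambda\tilde K}\|_W=O(\lambda^2)$. But $e^{\mathrm i\lambda\tilde K}$ is a product of five functions of separate variables, so by (21) its norm is at least $c\lambda^{5/2}$. This is a contradiction. $\square$

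**Proposition 4.** *There is a purely nondeterministic stationary Gaussian process such that $\sum_j|r(j)|^\delta<\infty$ for every $\delta>0$, while $\sum_j|a_j^*|=\infty$.*

*Proof.* We first note a continuity property. Let $p\ne0$ be a polynomial, and let functions $\tilde p$, analytic in the disc and continuous on its closure, tend to $p$ uniformly. Then $\ln|\tilde p|\to\ln|p|$ in $L_1$. Indeed,
$$\int\ln^+|\tilde p/p|\le\int\ln\big(1+\|\tilde p-p\|_\infty/|p|\big)\to0.$$
Moreover, subharmonicity gives $\int\ln|\tilde p|\ge\int\ln|\tilde p(tz)|$ for $t<1$. Taking circles $|z|=t$ that avoid the zeros of $p$, and then letting $t\uparrow1$, we get $\liminf\int\ln|\tilde p|\ge\int\ln|p|$. Together these prove the property.

Start from $p_0=1-z$. By Lemma 6, we can successively choose
$$p_k=p_{k-1}+\varepsilon_kz^{M_k}K_{L_k}\qquad\text{with}\quad\big\|A_{|p_k|^2}\big\|_{(0)}>k,$$
where $\varepsilon_k\le2^{-k}$ is as small as we please. By the continuity property, each of these inequalities persists in a uniform neighborhood of $p_k$. Since $\|K_L\|_\infty\le24$, we can choose the $\varepsilon_k$ so that the limit $p=\sum_jb_jz^j$ lies in all these neighborhoods.

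The function $f=|p|^2$ is even, and $\ln f\in L_1$ because $p(0)=1$. Its Wold coefficients are not absolutely summable. Each $K_L$ has 13 nonzero coefficients, all of modulus at most 12. Hence, for $0<\delta\le1$,
$$\sum_j|r(j)|^\delta\le\Big(\sum_j|b_j|^\delta\Big)^2\le\Big(2+13\sum_{k\ge1}(12\cdot2^{-k})^\delta\Big)^2<\infty.\qquad\square$$
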